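\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Resolution limits for every configuration of positive sources\\ on the line, up to polynomial factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computational resolution limits of Liu, He and Ammari describe the worst configuration of $n$ positive point sources with a given minimum separation. They fix the critical noise level up to a factor exponential in $n$. We determine the limits of each individual configuration of positive sources on the real line, up to factors polynomial in $n$, for Fourier data on a frequency band with bounded noise. No assumption is made on separation, clustering or dynamic range. Each source has an explicit effective intensity $m_j$. Up to such factors, the sources can be counted precisely when the noise level $\sigma$ is below $\min_j m_j$, they can be located precisely when $\sigma$ is below $\min(1,\Omega d_{\min})\min_j m_j$, and the optimal error for the $j$-th location is then $\sigma/(\Omega m_j)$. Here $\Omega$ is the cutoff frequency and $d_{\min}$ the minimum separation. Thus, on the line and up to polynomial factors, equal phases are the hardest case for every geometry, and knowing that the source is positive never helps in these two tasks. We also show how to convert any positive discrete solution, in polynomially many steps, into a positive measure that is at least as sparse as the $l_0$ minimizer and fits the data to a polynomial multiple of $\sigma$. The proofs reduce the Fourier problem to a weighted power moment problem. Examples show that the characterization fails for complex sources and in the plane.
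\end{abstract}

\section{Introduction}
A resolution limit is usually a statement about a class of objects: all sources that are sufficiently separated can be resolved, and some that are slightly closer cannot. An experiment, however, involves one object. Its sources may form clusters at several scales, and their intensities may differ by orders of magnitude. This paper asks how much noise that particular object tolerates.

We use the one-dimensional model of Liu, He and Ammari \cite{LHA}. Let
\[
\mu=\sum_{j=1}^n a_j\delta_{y_j},\qquad n\ge2,\qquad y_1<\dots<y_n,\qquad d_{\min}=\min_{j}(y_{j+1}-y_j),
\]
with nonzero complex amplitudes $a_j$. The source is \emph{positive} if all $a_j>0$. A measurement generated by $\mu$ is a function
\begin{equation}\label{eq:model}
\mathbf Y(\omega)=\F[\mu](\omega)+\mathbf W(\omega)=\sum_{j=1}^n a_je^{iy_j\omega}+\mathbf W(\omega),\qquad |\mathbf W(\omega)|<\sigma,\quad \omega\in[-\Omega,\Omega].
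\end{equation}
The locations are arbitrary real numbers. For Fourier data, $\norm{\cdot}_\infty$ denotes the supremum over $[-\Omega,\Omega]$.

\subsection{Literature review}
\textbf{Fundamental limits.} The minimax theory of super-resolution goes back to Donoho \cite{Donoho}. Sharp orders were obtained on a grid in \cite{DN,LL} and off the grid in \cite{BGY}. Liu and Zhang \cite{LZ} introduced computational resolution limits for number detection and location recovery, and their constants were improved in \cite{LA}. For a fixed shape contracting to a point, the orders of the errors were analyzed in \cite{AGY} by means of Prony curves, with constants that depend on the shape and on $n$. Sufficient conditions for an individual source are available through the smallest singular value of a Vandermonde or Hankel matrix \cite{LL,LZ}. We know of no matching converse that holds for all geometries with only a polynomial loss.

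\medskip\noindent\textbf{Super-resolution of positive sources.} The role of positivity was first analyzed in \cite{DJHS}, and stability estimates for convex methods were proved in \cite{MC,DDP}. For sources in an interval of $n-1$ Rayleigh lengths, with smallest amplitude $m_{\min}$, it was shown in \cite{LHA} that the resolution limit for number detection satisfies
\begin{equation}\label{eq:old}
\frac{2e^{-1}}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}}<\mathcal D^+_{num}\le\frac{2e\pi}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}}.
\end{equation}
A similar result, with exponent $1/(2n-1)$, holds for location recovery. In terms of the noise level, the two sides of \eqref{eq:old} differ by $(\pi e^2)^{2n-2}$. The lower bound comes from one evenly spaced source with special amplitudes. It shows that positivity does not improve the worst-case order, but it leaves open whether positivity helps for other sources. For two sources, \cite{LHA} also found that a phase difference can improve the resolution. He, Liu and Wang \cite{HLW} recently quantified the effects of both the phase and the amplitude ratio, again for $n=2$.

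\medskip\noindent\textbf{Sparse approximation.} Beylkin and Monz\'on \cite{BM} construct quadratures for exponentials from eigenvectors of Toeplitz matrices. Kapralov et al.\ \cite{KLMMS} proved that a positive semidefinite Toeplitz matrix has a Toeplitz approximation nearly as good as its best rank-$r$ approximation, at the price of extra logarithmic factors in the rank and an additive error. Number detection allows no increase of the rank, since it compares $n$ sources with $n-1$.

\subsection{Main contribution}
We attach to the $j$-th source its \emph{effective intensity}
\begin{equation}\label{eq:mj}
m_j=|a_j|\,\min_{c_l\in\mathbb C}\ \frac1\Omega\int_0^\Omega\Big|e^{iy_js}-\sum_{l\ne j}c_le^{iy_ls}\Big|^2ds,\qquad m_*=\min_j m_j.
\end{equation}
It is computed by one linear least-squares problem. Write $A\approx B$ if $A/B$ and $B/A$ are at most $Cn^C$ for an absolute constant $C$. We prove that, for every positive source on the line, the critical noise levels for number detection and location recovery are
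\begin{equation}\label{eq:main}
\sigma_{num}(\mu)\approx m_*,\qquad \sigma_{supp}(\mu)\approx\min(1,\Omega d_{\min})\,m_*.
\end{equation}
When $\sigma$ is below the second level by a polynomial factor, the worst-case error in the $j$-th location is $\approx\sigma/(\Omega m_j)$, for each $j$. So each source behaves like an isolated source of intensity $m_j$. All constants are explicit and depend on $n$ alone.

These formulas hold whether or not the reconstruction may use positivity. Their sufficiency half also holds for arbitrary phases. Up to polynomial factors, this answers the positivity question of \cite{LHA} for every geometry on the line and every $n$.

We then treat arbitrary finite positive measures on the line. The distance to the positive measures with at most $r$ supports equals, up to a power of $r+1$, the eigenvalue tail of a Toeplitz operator. This gives an algorithm that converts any positive discrete solution into a sparsest one, with a polynomial loss in the data fit.

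The main new tool is Lemma \ref{lem:key}. For any $r$ real points it provides one positive rational weight $H$ such that every $e^{i\omega x}$, $|\omega|\le\Omega$, equals $H$ times a polynomial of degree at most $2r-1$, plus a controlled remainder that vanishes to second order at those points. Gaussian quadrature for $H\mu$ then produces positive competitors with the required number of supports.

\subsection{Organization of the paper}
Section \ref{sec:main} states the resolution limits and the algorithm. Section \ref{sec:pos} discusses the role of positivity and the sharpness of the results, and Section \ref{sec:concl} lists open questions. The proofs are in Sections \ref{sec:proofs} and \ref{sec:proofs2}. Appendix \ref{app} contains the inequalities for exponential sums that they use.

\section{Resolution limits of an individual source in one-dimensional space}\label{sec:main}
Throughout, $\ell_n=\log(14n)$. We begin with the notion of admissibility from \cite{LZ,LHA}.

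\begin{defi}
A complex measure $\hat\mu$ with finitely many supports in $\R$ is \emph{$\sigma$-admissible} for $\mathbf Y$ if $\norm{\F[\hat\mu]-\mathbf Y}_\infty<\sigma$.
\end{defi}

A measure $\hat\mu$ is $\sigma$-admissible for some measurement generated by $\mu$ if and only if
\begin{equation}\label{eq:2sigma}
\norm{\F[\hat\mu]-\F[\mu]}_\infty<2\sigma.
\end{equation}
One direction is the triangle inequality. For the other, take $\mathbf Y=(\F[\mu]+\F[\hat\mu])/2$.

\begin{defi}
The \emph{critical noise level for number detection}, $\sigma_{num}(\mu)$, is the supremum of all $\sigma$ such that no $\hat\mu$ with fewer than $n$ supports satisfies \eqref{eq:2sigma}.

The \emph{critical noise level for location recovery}, $\sigma_{supp}(\mu)$, is the supremum of all $\sigma$ such that every $\hat\mu$ with $n$ supports satisfying \eqref{eq:2sigma} has one support in each interval $(y_j-d_{\min}/2,\ y_j+d_{\min}/2)$.

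For positive $\mu$, we define $\sigma^+_{num}(\mu)$ and $\sigma^+_{supp}(\mu)$ in the same way, allowing only positive $\hat\mu$.
\end{defi}

The levels with a plus sign use positivity as a priori information, so they are at least as large as the others. Our first result concerns number detection.

\begin{thm}\label{thm:num}
\textup{(i)} Let $\mu$ have complex amplitudes. If $\sigma\le m_*/(2n)$, then every $\hat\mu$ satisfying \eqref{eq:2sigma} has at least $n$ supports.

\textup{(ii)} Let $\mu$ be positive. There is a positive measure $\hat\mu$ with at most $n-1$ supports, all in $[y_1,y_n]$, such that
\[
\norm{\F[\hat\mu]-\F[\mu]}_\infty\le48\,n^2\ell_n\,m_*.
\]
\end{thm}

Part (i) is a form of the usual singular value argument, and part (ii) is its converse. Together they give, for every positive $\mu$,
\begin{equation}\label{eq:numbounds}
\frac{m_*}{2n}\le\sigma_{num}(\mu)\le\sigma_{num}^+(\mu)\le24\,n^2\ell_n\,m_*.
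\end{equation}

We turn to location recovery. The next theorem bounds the error of each source separately.

\begin{thm}\label{thm:upper}
Let $\mu$ have complex amplitudes, and suppose that
\begin{equation}\label{eq:cond}
\sigma\le\frac{\min(1,\Omega d_{\min})\,m_*}{40\,n^2\sqrt{\ell_n}}.
\end{equation}
If $\hat\mu$ has supports $\hat y_1<\dots<\hat y_n$ and satisfies \eqref{eq:2sigma}, then
\[
|\hat y_j-y_j|<20\,n^2\sqrt{\ell_n}\ \frac{\sigma}{\Omega m_j}\le\frac{d_{\min}}2,\qquad 1\le j\le n.
\]
\end{thm}

For a positive source, both the error bound and condition \eqref{eq:cond} are optimal up to polynomial factors. Moreover, one competitor attains all $n$ errors at once.

\begin{thm}\label{thm:lower}
Let $\mu$ be positive.

\textup{(i)} If $\sigma\le\frac12\min(1,\Omega d_{\min})\,m_*$, there is a positive $\hat\mu$ with $n$ supports that satisfies \eqref{eq:2sigma} and
\[
\frac1{64\,n^3}\ \frac{\sigma}{\Omega m_j}\le\hat y_j-y_j<\frac{d_{\min}}2,\qquad 1\le j\le n.
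\]

\textup{(ii)} We have $\sigma^+_{supp}(\mu)\le6\,n^4\ell_n\min(1,\Omega d_{\min})\,m_*$.
\end{thm}

These theorems prove \eqref{eq:main}. To compare them with \eqref{eq:old}, fix $n$ and let the sources contract to the origin. The divided difference of $x\mapsto e^{ixs}$ at $r+1$ of the points tends to $(is)^r/r!$. The norm of the monic Legendre polynomial therefore gives
\begin{equation}\label{eq:confluent}
m_j=(1+o(1))\,\frac{|a_j|}{2n-1}\Big(\frac{(n-1)!}{(2n-2)!}\Big)^2\prod_{l\ne j}\big(\Omega|y_j-y_l|\big)^2.
\end{equation}
Even spacing yields the familiar orders $(\Omega d_{\min})^{2n-2}$ and $(\Omega d_{\min})^{2n-1}$ for the two critical levels.

The results carry over to deconvolution with a band-limited point spread function, and to noise bounded in mean square. In each case the left-hand side of \eqref{eq:2sigma} is replaced by the corresponding norm of the data.

\begin{prop}\label{prop:psf}
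Consider either of the following changes to \eqref{eq:model}.
\begin{itemize}
\item[\textup{(a)}] $\F[\mu]$ is multiplied by a known transfer function $f$ with $c(1-|\omega|/\Omega)^\alpha\le|f(\omega)|\le1$ on the band, where $c>0$ and $\alpha\ge0$.
\item[\textup{(b)}] The noise and the data fit are measured by their root mean square over $[-\Omega,\Omega]$.
\end{itemize}
Then Theorems \ref{thm:num}\textup{(ii)} and \ref{thm:lower} hold unchanged. Theorems \ref{thm:num}\textup{(i)} and \ref{thm:upper} hold if $\sigma$ is replaced, in their smallness conditions and error bounds, by $4c^{-1}(4n)^\alpha\sigma$ in case \textup{(a)} and by $3n\sigma$ in case \textup{(b)}.
\end{prop}

\subsection{Sparsest positive solutions}
Above the critical level, one wants to know how many sources are needed to explain the data. This question also makes sense for extended objects. Let $\mu$ be any finite positive Borel measure on $\R$, and set
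\[
E_r(\mu)=\inf\big\{\norm{\F[\hat\mu]-\F[\mu]}_\infty:\ \hat\mu\text{ is complex with at most $r$ supports}\big\}.
\]
Define $E^+_r(\mu)$ likewise with $\hat\mu\ge0$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the Toeplitz operator
\[
(T_\mu g)(s)=\frac1\Omega\int_0^\Omega\F[\mu](s-t)\,g(t)\,dt\qquad\text{on }L^2(0,\Omega),
\]
and put $\tau_r(\mu)=\sum_{j>r}\lambda_j$.

\begin{thm}\label{thm:rank}
For every finite positive Borel measure $\mu$ on $\R$ and every integer $r\ge0$,
\[
\frac{\tau_r(\mu)}{1+\sqrt r}\le E_r(\mu)\le E^+_r(\mu)\le48\,(r+1)^3\ell_{r+1}\,\tau_r(\mu).
\]
\end{thm}

The same $r$ appears throughout, and there is no additive error. It was shown in \cite{LHA} that $l_0$ minimization over positive admissible measures attains the optimal worst-case order. That problem is not convex, whereas the positive admissible measures form a convex set. The following procedure starts from any discrete member of this set.

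\medskip
\noindent\textbf{Algorithm 1 (sparsification of a positive solution).}\\
\textbf{Input:} the noise level $\sigma$ and a positive $\sigma$-admissible measure $\mu_0$ with $M$ supports.
\begin{enumerate}
\item Find the least $r\ge0$ with $\tau_r(\mu_0)\le2(1+\sqrt r)\sigma$. If $r=0$, return $0$. If $r=M$, return $\mu_0$.
\item Select $r$ supports $x_1,\dots,x_r$ of $\mu_0$ by derandomized volume sampling \cite{DR}; see Section \ref{sec:algproof}.
\item Solve $\sum_jc_j\,\Omega^{-1}\int_0^\Omega e^{i(x_j-x_l)s}ds=1$ for $1\le l\le r$, and form
\[
Q(x)=\Big(1-\frac i\Omega\sum_j\frac{\bar c_j}{x-x_j}\Big)\prod_j(x-x_j).
\]
\item Compute the $r$-point Gaussian quadrature $\sum_lw_l\delta_{\hat y_l}$ of the measure $|Q|^{-2}\mu_0$.
\end{enumerate}
\textbf{Return:} $\hat\mu=\sum_lw_l|Q(\hat y_l)|^2\delta_{\hat y_l}$.

\begin{thm}\label{thm:alg}
The output $\hat\mu$ of Algorithm 1 is nonnegative and has at most $r$ supports. Every $\sigma$-admissible measure, even with complex amplitudes, has at least $r$ supports. Moreover,
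\[
\norm{\F[\hat\mu]-\mathbf Y}_\infty<140\,(r+1)^{7/2}\ell_{r+1}\,\sigma.
\]
In exact arithmetic, the algorithm needs $M^{O(1)}$ arithmetic operations and evaluations of elementary functions, and two symmetric eigendecompositions of size at most $M$.
\end{thm}

Suppose that $\mathbf Y$ is generated by a positive source with $n$ supports. Then $r\le n$, and Theorems \ref{thm:num}(i) and \ref{thm:upper} apply to the output with $\sigma$ replaced by $140(n+1)^{7/2}\ell_{n+1}\sigma$. The algorithm therefore attains the limits \eqref{eq:main} and the optimal error for each location, up to polynomial factors, without being told $n$. The scheme of a convex step followed by Gaussian quadrature is that of Wu and Yang \cite{WY} for Gaussian mixtures. What is new is the weight $|Q|^{-2}$, which keeps the loss polynomial.

\section{Can positivity help for a particular source?}\label{sec:pos}
The effective intensities do not depend on the phases of the amplitudes. Writing $|\mu|=\sum_j|a_j|\delta_{y_j}$, we obtain the following directly from Theorems \ref{thm:num}--\ref{thm:lower}.

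\begin{cor}\label{cor}
For every source $\mu$ on the line with $n\ge2$ supports and complex amplitudes,
\[
\sigma^+_{num}(|\mu|)\le48\,n^3\ell_n\ \sigma_{num}(\mu),\qquad
\sigma^+_{supp}(|\mu|)\le240\,n^6\ell_n^{3/2}\ \sigma_{supp}(\mu).
\]
\end{cor}

For positive $\mu$, this says that the a priori knowledge of positivity is worth at most a polynomial factor in the noise level. For general $\mu$, it says that no choice of phases makes a configuration harder than equal phases do, beyond such a factor. This extends the comparison made for two sources in \cite[Section 4]{LHA} to any number of sources, with a polynomial loss.

The next proposition shows that some power of $n$ is needed in \eqref{eq:numbounds}, and that both hypotheses of the upper bound, positivity and dimension one, are necessary. In the plane, the data are given on the disk of radius $\Omega$, and the average in \eqref{eq:mj} is taken over the disk of radius $\Omega/2$.

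\begin{prop}\label{prop:sharp}
Let $\Omega=1$.
\begin{itemize}
\item[\textup{(i)}] For each $n\ge2$, some positive source on the line has $\sigma_{num}(\mu)\ge\frac13\sqrt n\,m_*$.
\item[\textup{(ii)}] For $\mu=\delta_0+i\delta_d$, the ratio $\sigma_{num}(\mu)/m_*$ tends to infinity as $d\to0$.
\item[\textup{(iii)}] The same is true for four equal positive sources at $(\pm d,\pm d)\in\R^2$.
\end{itemize}
\end{prop}

Part (ii) is the large-phase effect found in \cite{HLW}. Part (iii) reflects M\"oller's lower bound for cubature formulas of odd degree \cite{Moller}.

\section{Conclusions and future works}\label{sec:concl}
For positive sources on the line, the effective intensities determine both critical noise levels and all location errors, up to polynomial factors. Three questions remain open. The best power of $n$ in the upper bound of \eqref{eq:numbounds} lies between $1/2$ and $2$, and we do not know its value. We have not treated point spread functions that are not band-limited, such as the Gaussian. In higher dimensions, Proposition \ref{prop:sharp}(iii) shows that a quantity other than $m_*$ is needed.

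\section{Proofs of results in Section \ref{sec:main}}\label{sec:proofs}
After replacing $x$ by $\Omega x$, we may assume $\Omega=1$. We work in $L^2(0,1)$ with $\ip fg=\int_0^1f\bar g$. For a finite set $S\subset\R$, put
\[
v_x(s)=e^{ixs},\qquad V_S=\operatorname{span}\{v_y:y\in S\},\qquad\kappa_S(x)=\dist(v_x,V_S)^2.
\]
If $S$ is the support of $\mu$, then $m_j=|a_j|\,\kappa_{S\setminus\{y_j\}}(y_j)$. Let $k_S\in V_S$ be the function with
\[
\ip g{k_S}=g(0)\qquad\text{for all }g\in V_S.
\]
The estimates we need for $k_S$ are proved in Lemma \ref{lem:aux}. They involve the numbers
\[
L_r=(r+1)\big(1+\log(4r+1)\big),
\]
which satisfy
\begin{equation}\label{eq:L}
L_{n-1}\le n\ell_n,\qquad \tfrac32L_n\le\tfrac94n\ell_n\le4n^2\qquad(n\ge2).
\end{equation}

\begin{lem}\label{lem:key}
Let $S\subset\R$ have $r\ge1$ points. Write $q(x)=\prod_{y\in S}(x-y)$ and $k_S=\sum_{y\in S}c_yv_y$. Then the polynomial
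\[
Q(x)=q(x)\Big(1-\sum_{y\in S}\frac{i\bar c_y}{x-y}\Big)
\]
has no real zeros, and the weight $H=|Q|^{-2}$ has the following properties on $\R$.
\begin{itemize}
\item[\textup{(i)}] $q^2H\le8(2r+1)\,\kappa_S$.
\item[\textup{(ii)}] For every $\omega\in[-1,1]$ there is a polynomial $P_\omega$ of degree at most $2r-1$ with
\[
\big|e^{i\omega x}-P_\omega(x)H(x)\big|\le\tfrac32L_r\,q(x)^2H(x),\qquad x\in\R.
\]
The coefficient of $x^{2r-1}$ in $P_\omega$ has modulus at most $4r^2$.
\item[\textup{(iii)}] For every $y\in S$,
\[
\frac{\kappa_{S\setminus\{y\}}(y)}{4r-2}\le q'(y)^2H(y)\le8r\,\kappa_{S\setminus\{y\}}(y).
\]
\end{itemize}
\end{lem}

\begin{proof}
Regard $k=k_S$ as an exponential sum on all of $\R$. Put $\eta=-\bar k$ and $A=\int_0^1|k|$.

\textbf{Step 1.} Define
\[
p(z)=1+\int_0^1\eta(s)e^{izs}ds,\qquad
R(z)=1+\int_0^\infty\eta(s)e^{izs}ds=1-\sum_{y\in S}\frac{i\bar c_y}{z-y}.
\]
Integrals over a half-line are taken for $\im z>0$. The identities we derive from them extend to $\R\setminus S$ by continuity. Note that $Q=qR$.

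Let $\Pi$ be the orthogonal projection onto $V_S$. For real $x$ we have $p(x)=1-\ip{v_x}k=(v_x-\Pi v_x)(0)$. Hence $p$ vanishes on $S$, and Lemma \ref{lem:aux}(b) gives
\begin{equation}\label{eq:pk}
|p(x)|^2\le(4r+2)\,\kappa_S(x).
\end{equation}

\textbf{Step 2.} We compute $R\bar p$. Multiplying $R(z)$ by $1+\int_0^1\bar\eta(t)e^{-izt}dt$ gives $1+\int_{-1}^\infty b(u)e^{izu}du$. For $u>0$,
\[
b(u)=\eta(u)+\int_0^1\eta(u+t)\bar\eta(t)\,dt=-\overline{k(u)}+\overline{\ip{k(u+\cdot)}k}=0,
\]
because the translate $k(u+\cdot)$ belongs to $V_S$. For $0<t<1$,
\[
b(-t)=\rho(t):=\bar\eta(t)+\int_0^{1-t}\eta(s)\bar\eta(s+t)\,ds.
\]
The same function $\rho$ appears when $|p|^2$ is expanded. For $x\in\R\setminus S$ we obtain
\[
R(x)\overline{p(x)}=1+\int_0^1\rho(t)e^{-ixt}dt,\qquad|p(x)|^2=1+2\re\int_0^1\rho(t)e^{-ixt}dt.
\]
Since $\int_0^1|\rho|\le A+A^2/2$, it follows that
\begin{equation}\label{eq:Rp}
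2\re(R\bar p)=1+|p|^2,\qquad|R\bar p|\le1+A+\tfrac12A^2\qquad\text{on }\R\setminus S.
\end{equation}
In particular $|R||p|\ge1/2$. So $R$ has no zero in $\R\setminus S$, and it has a pole at each point of $S$, where $p$ vanishes. Thus $Q$ has no real zeros, and
\begin{equation}\label{eq:Gp}
q^2H=|R|^{-2}\le4|p|^2.
\end{equation}
With \eqref{eq:pk}, this proves (i).

\textbf{Step 3.} We prove (ii). By conjugation, it suffices to take $\omega\in[0,1]$. Put $t=1-\omega$. Evaluating $R-p=\int_1^\infty\eta(s)e^{izs}ds$ and conjugating gives, on $\R\setminus S$,
\[
\overline{R(x)}=\overline{p(x)}+e^{-ix}U(x),\qquad
U(z)=\sum_{y\in S}\frac{ic_ye^{iy}}{z-y}=\int_0^\infty k(1-s)e^{izs}ds.
\]
Therefore
\begin{equation}\label{eq:split}
e^{i\omega x}|R(x)|^2=e^{i\omega x}R(x)\overline{p(x)}+e^{-itx}R(x)U(x).
\end{equation}
We have $R(z)U(z)=\int_0^\infty\psi(s)e^{izs}ds$, where
\[
\psi(s)=k(1-s)+\int_0^s\eta(s-u)\,k(1-u)\,du.
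\]
For $s\in[0,1]$, this formula uses only values of $k$ on $[0,1]$. By Lemma \ref{lem:aux}(c),
\begin{equation}\label{eq:psi}
\int_0^1|\psi|\le A+A^2,\qquad|\psi(t)|\le\max_{[0,1]}|k|+\norm k^2\le4r^2.
\end{equation}
Now split
\begin{equation}\label{eq:split2}
e^{-itz}R(z)U(z)=\int_0^t\psi(s)e^{iz(s-t)}ds+\int_0^\infty\psi(s+t)e^{izs}ds.
\end{equation}
The function $\psi$ is a linear combination of $e^{-iys}$ and $se^{-iys}$, $y\in S$, and so is its translate. Hence the last integral equals $P_\omega(z)/q(z)^2$ for a polynomial $P_\omega$ of degree at most $2r-1$, whose coefficient of $z^{2r-1}$ is $i\psi(t)$. Combining \eqref{eq:Rp} and \eqref{eq:split}--\eqref{eq:split2},
\[
\Big|e^{i\omega x}|R(x)|^2-\frac{P_\omega(x)}{q(x)^2}\Big|\le1+2A+\tfrac32A^2\le\tfrac32(1+A)^2\le\tfrac32L_r.
\]
Multiplying by $q^2H=|R|^{-2}$ proves (ii) on $\R\setminus S$, and then on $\R$ by continuity.

\textbf{Step 4.} We prove (iii). Write $\kappa=\kappa_{S\setminus\{y\}}(y)$. Since $Q(y)=-i\bar c_yq'(y)$, we have $q'(y)^2H(y)=|c_y|^{-2}$. Let $\phi$ be a unit vector in $V_S$ orthogonal to $V_{S\setminus\{y\}}$. Then
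\[
|\phi(0)|^2=|\ip\phi k|^2=|c_y|^2|\ip\phi{v_y}|^2=|c_y|^2\kappa.
\]
Lemma \ref{lem:aux}(b) gives $|\phi(0)|^2\le4r-2$, which is the lower bound.

For the upper bound, use $p(y)=0$ and $e^{ixs}-e^{iys}=i(x-y)\int_0^se^{ixu}e^{iy(s-u)}du$ to write
\[
\frac{p(x)}{x-y}=\ip{v_x}h,\qquad\overline{h(u)}=i\int_u^1\eta(s)e^{iy(s-u)}ds.
\]
Hardy's inequality and Lemma \ref{lem:aux}(a) give $\norm h^2\le4\int_0^1s^2|k|^2ds\le2r$. Since $p$ vanishes on $S$, the function $h$ is orthogonal to $V_{S\setminus\{y\}}$. Thus $|p'(y)|^2=|\ip{v_y}h|^2\le2r\kappa$. Finally, \eqref{eq:Gp} gives $q'(y)^2H(y)\le4|p'(y)|^2\le8r\kappa$.
\end{proof}

The next lemma turns any set $S$ into a positive competitor. Its supports need not lie in $S$, which serves only to choose the weight.

\begin{lem}\label{lem:gauss}
Let $\mu$ be a finite positive Borel measure on $\R$, and let $S$ have $r\ge1$ points. There is a positive measure $\hat\mu$ with at most $r$ supports, all in the convex hull of the support of $\mu$, such that
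\[
\norm{\F[\hat\mu]-\F[\mu]}_\infty\le48\,(r+1)^2\ell_{r+1}\int\kappa_S\,d\mu.
\]
\end{lem}

\begin{proof}
If $\mu$ has at most $r$ supports, take $\hat\mu=\mu$. Otherwise, let $q$ and $H$ be as in Lemma \ref{lem:key}. The function $(1+x^{2r})H$ is bounded, so $H\mu$ has finite moments up to order $2r$. Let $q_*$ be its monic orthogonal polynomial of degree $r$. The zeros $\hat y_l$ of $q_*$ are simple and lie in the convex hull of the support. The Gaussian quadrature $\sum_lw_l\delta_{\hat y_l}$ has positive weights and the same moments as $H\mu$ up to order $2r-1$ \cite[Chapter III]{Szego}. Put
\[
\hat\mu=\sum_l\frac{w_l}{H(\hat y_l)}\,\delta_{\hat y_l}.
\]
Then $\int PH\,d\hat\mu=\int PH\,d\mu$ whenever $\deg P\le2r-1$. Taking $P=q^2-q_*^2$ gives
\[
\int q^2H\,d\hat\mu=\int(q^2-q_*^2)H\,d\mu\le\int q^2H\,d\mu.
\]
Taking $P=P_\omega$ and using Lemma \ref{lem:key}(ii) and (i), we get
\[
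\big|\F[\hat\mu](\omega)-\F[\mu](\omega)\big|\le\tfrac32L_r\int q^2H\,d(\hat\mu+\mu)\le24(2r+1)L_r\int\kappa_S\,d\mu.
\]
The claim follows from \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:num}}\label{sec:numproof}
\begin{proof}
Let $S=\{y_1,\dots,y_n\}$. For (ii), choose $j$ with $m_j=m_*$ and apply Lemma \ref{lem:gauss} to $S\setminus\{y_j\}$. The integral in that lemma equals $m_*$.

For (i), let $\varepsilon=\norm{\F[\hat\mu]-\F[\mu]}_\infty<2\sigma$. If $\xi$ is a complex measure on $[-1,1]$ with total variation $\norm\xi$, then
\begin{equation}\label{eq:dual}
\Big|\int f\,d(\hat\mu-\mu)\Big|\le\varepsilon\norm\xi\qquad\text{for }f(x)=\int e^{i\omega x}d\xi(\omega).
\end{equation}
Let $\phi_j$ be a unit vector in $V_S$ orthogonal to $V_{S\setminus\{y_j\}}$, and put $\Phi_j(x)=\ip{v_x}{\phi_j}$. Then $\Phi_j(y_l)=0$ for $l\ne j$, and $|a_j||\Phi_j(y_j)|^2=m_j$. Since $\int_0^1|\phi_j|\le1$, each product $\Phi_j\overline{\Phi_l}$ has the form in \eqref{eq:dual} with $\norm\xi\le1$. Hence
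\begin{equation}\label{eq:M0}
M_0:=\Big(\int\Phi_j\overline{\Phi_l}\,d\hat\mu\Big)_{j,l}=\Delta+N_0,
\end{equation}
where $\Delta$ is diagonal with $|\Delta_{jj}|=m_j$, and all entries of $N_0$ have modulus at most $\varepsilon$. As $n\varepsilon<m_*$, the matrix $M_0$ is strictly diagonally dominant and has rank $n$. Its rank is at most the number of supports of $\hat\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
We keep the notation of Section \ref{sec:numproof} and use a matrix pencil, as in \cite{HS}.

\textbf{Step 1.} Integration by parts gives
\[
i(x-y_j)\Phi_j(x)=e^{ix}\,\overline{\phi_j(1)}-\overline{\phi_j(0)}-\ip{v_x}{g_j},\qquad g_j=\phi_j'-iy_j\phi_j\in V_S.
\]
The left-hand side vanishes on $S$, and this determines $g_j$. Evaluation at $1$ is represented on $V_S$ by $\overline{k_S(1-s)}$; see Appendix \ref{app}. Therefore
\[
g_j(s)=\phi_j(1)\,\overline{k_S(1-s)}-\phi_j(0)\,k_S(s).
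\]
By Lemma \ref{lem:aux} and \eqref{eq:L}, $(x-y_j)\Phi_j(x)$ is thus the Fourier transform of a measure on $[0,1]$ of total variation at most
\[
2|\phi_j(0)|\Big(1+\int_0^1|k_S|\Big)\le2\sqrt{(4n-2)L_n}\le K:=5n\sqrt{\ell_n}.
\]
The function $(x-y_j)\Phi_j\overline{\Phi_l}$ has zero integral against $\mu$. So \eqref{eq:dual} shows that all entries of
\[
N_1:=\Big(\int(x-y_j)\Phi_j\overline{\Phi_l}\,d\hat\mu\Big)_{j,l}
\]
have modulus at most $K\varepsilon$.

\textbf{Step 2.} Let $X=\operatorname{diag}(y_1,\dots,y_n)$, and for $0\le\theta\le1$ put
\[
M_\theta(z)=(X-z)(\Delta+\theta N_0)+\theta N_1.
\]
At $\theta=1$ the entries are $\int(x-z)\Phi_j\overline{\Phi_l}\,d\hat\mu$. Since $\hat\mu$ has $n$ supports, the determinant is then $\det(\Delta+N_0)\prod_l(\hat y_l-z)$.

Condition \eqref{eq:cond} gives $n\varepsilon\le m_*/2$. Hence $\Delta+\theta N_0$ is invertible, and $\det M_\theta(z)$ has degree $n$ in $z$ for every $\theta$. In row $j$ of $M_\theta(z)$, the modulus of the diagonal entry exceeds the sum of the moduli of the other entries by at least
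\[
|y_j-z|(m_j-n\varepsilon)-nK\varepsilon\ge\tfrac12m_j|y_j-z|-nK\varepsilon.
\]
All zeros of $\det M_\theta$ therefore lie in the union of the disks $|z-y_j|\le2nK\varepsilon/m_j$. By \eqref{eq:cond}, the radii are smaller than $4nK\sigma/m_j\le d_{\min}/2$, so the disks are disjoint. Each contains one zero at $\theta=0$, and by continuity each contains one at $\theta=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}
\begin{proof}
We change the moment of order $2n-1$ of $H\mu$ and keep the lower ones. Without the weight $H$, this family is the Prony curve of \cite{AGY}.

\textbf{Step 1.} Apply Lemma \ref{lem:key} to $S=\{y_1,\dots,y_n\}$, and put
\[
\beta_j=\frac1{a_jH(y_j)q'(y_j)^2},\qquad B=\sum_j\beta_j,\qquad u(x)=\frac{q(x)}B\sum_j\frac{\beta_j}{x-y_j}.
\]
Part (iii) of the lemma gives
\begin{equation}\label{eq:beta}
\beta_j\ge\frac1{8nm_j},\qquad\frac1{8nm_*}\le B<\frac{4n^2}{m_*}.
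\end{equation}
The polynomial $u$ is monic of degree $n-1$, and
\[
\int PuH\,d\mu=\frac1B\sum_j\frac{P(y_j)}{q'(y_j)}.
\]
If $\deg P\le n-1$, the last sum is the coefficient of $x^{n-1}$ in $P$. So $u$ is the monic orthogonal polynomial of degree $n-1$ for $H\mu$, and
\begin{equation}\label{eq:unorm}
\int u^2H\,d\mu=1/B.
\end{equation}

\textbf{Step 2.} For $t>0$, let $q_t=q-tu$. Its zeros are the solutions of
\begin{equation}\label{eq:secular}
\sum_j\frac{\beta_j}{x-y_j}=\frac Bt.
\end{equation}
They satisfy $y_1<\hat y_1<y_2<\dots<y_n<\hat y_n$. Comparing the coefficients of $x^{n-1}$ in $q$ and $q_t$ gives
\begin{equation}\label{eq:sum}
\sum_j(\hat y_j-y_j)=t.
\end{equation}
In $L^2(H\mu)$, the polynomial $q_t$ is orthogonal to all polynomials of degree at most $n-2$. Division by $q_t$ shows that the interpolatory quadrature $\sum_lw_l\delta_{\hat y_l}$ for $H\mu$ is exact up to degree $2n-2$. Applying it to the squares of the Lagrange polynomials shows that $w_l>0$. Put $\mu_t=\sum_lw_lH(\hat y_l)^{-1}\delta_{\hat y_l}$.

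The functional $P\mapsto\int PH\,d(\mu_t-\mu)$ vanishes in degrees at most $2n-2$. On $q_tu$, which is monic of degree $2n-1$, it takes the value $t/B$. Also, $q=0$ on the support of $\mu$ and $q=tu$ on the support of $\mu_t$. So $\int q^2H\,d(\mu_t+\mu)=t^2/B$. Lemma \ref{lem:key}(ii) now yields
\begin{equation}\label{eq:curve}
\norm{\F[\mu_t]-\F[\mu]}_\infty\le\frac tB\Big(4n^2+\tfrac32L_n\,t\Big).
\end{equation}

\textbf{Step 3.} For (i), take $t=\sigma B/(4n^2)$. By \eqref{eq:beta}, $t<\sigma/m_*\le\frac12\min(1,d_{\min})$. By \eqref{eq:L}, the right-hand side of \eqref{eq:curve} is less than $8n^2t/B=2\sigma$. By \eqref{eq:sum}, $0<\hat y_j-y_j\le t<d_{\min}/2$. Equation \eqref{eq:secular} then gives
\[
\frac{\beta_j}{\hat y_j-y_j}\le\frac Bt+\sum_{l>j}\frac{\beta_l}{y_l-\hat y_j}\le\frac Bt+\frac B{d_{\min}-t}\le\frac{2B}t.
\]
Hence $\hat y_j-y_j\ge\sigma\beta_j/(8n^2)\ge\sigma/(64n^3m_j)$.

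\textbf{Step 4.} For (ii), suppose first that $d_{\min}\le1$, and take $t=nd_{\min}/2$. By \eqref{eq:sum}, some $j$ has $\hat y_j-y_j\ge d_{\min}/2$. Both sequences are increasing, so $\mu_t$ does not have one support in each interval $(y_j-d_{\min}/2,\ y_j+d_{\min}/2)$. By \eqref{eq:L}, \eqref{eq:beta} and \eqref{eq:curve},
\[
\norm{\F[\mu_t]-\F[\mu]}_\infty\le4n^2d_{\min}m_*\big(4n^2+\tfrac98n^2\ell_n\big)\le12\,n^4\ell_n\,d_{\min}m_*.
\]
If $d_{\min}>1$, take the measure of Theorem \ref{thm:num}(ii). Add arbitrarily faint positive sources outside all the intervals until it has $n$ supports. Since $48n^2\le12n^4$, the bound follows in this case too.
\end{proof}

\subsection{Proof of Proposition \ref{prop:psf}}
\begin{proof}
Both new norms are at most the supremum norm, so the competitors constructed above remain valid. In case (b), $\F[\hat\mu-\mu]$ is a sum of at most $2n$ exponentials. By Lemma \ref{lem:aux}(c), its supremum is at most $2\sqrt2\,n$ times its root mean square.

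In case (a), we shrink the band. For a variable cutoff $b$, let $G(b)$ be the minimum of the integral over $(0,b)$ in \eqref{eq:mj}, so that $m_j(b)=|a_j|G(b)/b$. The minimizer depends smoothly on $b$. Hence $G'(b)=|g(b)|^2$, where $g$ is the optimal residual. After rescaling, Lemma \ref{lem:aux}(b) gives $G'(b)\le(4n-2)G(b)/b$. Therefore $m_j(t\Omega)\ge t^{4n-3}m_j(\Omega)$ for $0<t\le1$.

Take $t=1-1/(4n)$. Then $m_j(t\Omega)\ge m_j(\Omega)/e$, and $|f|\ge c(4n)^{-\alpha}$ on $[-t\Omega,t\Omega]$. Apply Theorems \ref{thm:num}(i) and \ref{thm:upper} on this band, and use $e/t\le4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}
\begin{proof}
For a finite complex measure $\gamma$, the operator $T_\gamma=\int\ip\cdot{v_x}v_x\,d\gamma(x)$ has trace $\F[\gamma](0)$ and Hilbert--Schmidt norm at most $\norm{\F[\gamma]}_\infty$. Let $\hat\mu$ be supported on a set $S$ of at most $r$ points, and let $\Pi$ be the orthogonal projection onto $V_S$. Then $(I-\Pi)T_{\hat\mu}=0$. By Ky Fan's principle,
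\[
\tau_r(\mu)\le\tr\big((I-\Pi)T_\mu\big)=\tr T_{\mu-\hat\mu}-\tr(\Pi T_{\mu-\hat\mu})\le(1+\sqrt r)\norm{\F[\mu-\hat\mu]}_\infty.
\]
This is the lower bound.

The upper bound is trivial if $r=0$ or if $\mu$ has at most $r$ supports. Otherwise we use the volume sampling argument of \cite{DRVW}. Subset selection was applied to Toeplitz matrices in \cite{ELMM}. Let $D_r(x_1,\dots,x_r)$ be the Gram determinant of $v_{x_1},\dots,v_{x_r}$, and let $e_r$ be the $r$-th elementary symmetric function of the $\lambda_j$. Then
\[
\int D_r\,d\mu^{\otimes r}=r!\,e_r>0,\qquad D_{r+1}(x_1,\dots,x_r,x)=D_r(x_1,\dots,x_r)\,\kappa_{\{x_1,\dots,x_r\}}(x).
\]
The first identity is the Cauchy--Binet formula. Draw $S=\{x_1,\dots,x_r\}$ with law proportional to $D_r\,d\mu^{\otimes r}$. The mean of $\int\kappa_S\,d\mu$ is $(r+1)e_{r+1}/e_r$. In every monomial of $e_{r+1}$ the largest index exceeds $r$, so $e_{r+1}\le e_r\tau_r(\mu)$. Thus some set $S$ of $r$ points satisfies
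\begin{equation}\label{eq:volume}
\int\kappa_S\,d\mu\le(r+1)\,\tau_r(\mu).
\end{equation}
Lemma \ref{lem:gauss} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}\label{sec:algproof}
\begin{proof}
If a $\sigma$-admissible measure has $r'$ supports, then $E_{r'}(\mu_0)<2\sigma$. Theorem \ref{thm:rank} gives $\tau_{r'}(\mu_0)\le2(1+\sqrt{r'})\sigma$, so $r\le r'$.

Write $\mu_0=\sum_{j=1}^Mb_j\delta_{z_j}$. The vectors $\sqrt{b_j}\,e^{-iz_j/2}v_{z_j}$ have a real Gram matrix $\Gamma$, whose eigenvalues are the nonzero eigenvalues of $T_{\mu_0}$. One eigendecomposition gives both $r$ and $\Gamma^{1/2}$.

Deshpande and Rademacher \cite{DR} give a deterministic algorithm with the following guarantee. From a real $M\times M$ matrix with singular values $s_1\ge s_2\ge\cdots$, it selects $r$ rows in $M^{O(1)}$ arithmetic operations, such that the squared distances of all rows to their span sum to at most $(r+1)\sum_{j>r}s_j^2$. Step 2 of Algorithm 1 applies this to $\Gamma^{1/2}$. It yields a set $S$ satisfying \eqref{eq:volume} for $\mu_0$.

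Steps 3 and 4 are the construction of Lemma \ref{lem:gauss}. The quadrature needs one eigendecomposition of a Jacobi matrix of size $r$. Finally,
\[
\norm{\F[\hat\mu]-\mathbf Y}_\infty<\sigma+96\,(r+1)^3\ell_{r+1}(1+\sqrt r)\,\sigma\le140\,(r+1)^{7/2}\ell_{r+1}\,\sigma.
\]
This bound also holds in the cases $r=0$ and $r=M$.
\end{proof}

\section{Proofs of results in Section \ref{sec:pos}}\label{sec:proofs2}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\textbf{Step 1.} We start with an observation valid in any dimension. Let $\mu_d$ be the image of a fixed discrete measure $\mu$ under $x\mapsto dx$. Suppose that $\norm{\F[\hat\mu_d-\mu_d]}_\infty=o(d^N)$ along a sequence $d\to0$. Fix a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in the unit ball. For every multi-index $\alpha$,
\[
\Big|\int x^\alpha\chi\,d(\hat\mu_d-\mu_d)\Big|\le C_\alpha\norm{\F[\hat\mu_d-\mu_d]}_\infty.
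\]
Let $\nu_d$ be the image of $\chi\hat\mu_d$ under $x\mapsto x/d$. It has no more supports than $\hat\mu_d$, and its moments of order at most $N$ converge to those of $\mu$.

\textbf{Step 2.} We prove (i). Let $r=n-1$. Fix distinct points $t_1,\dots,t_n$, and put $q=\prod_j(x-t_j)$. Choose $\mu=\sum_ja_j\delta_{t_j}$ so that $a_jq'(t_j)^2$ equals $1$ for $j=1$ and $n$ for $j>1$. The computation leading to \eqref{eq:unorm}, with $H=1$, shows that the monic orthogonal polynomial of degree $r$ for $\mu$ has squared norm $h\ge1/2$.

Take $\hat\mu_d$ with at most $r$ supports and error at most $E_r(\mu_d)+d^{2r+1}$. By Theorem \ref{thm:num}(ii) and \eqref{eq:confluent}, this error is $O(d^{2r})$, so Step 1 applies with $N=2r-1$. The $r\times r$ Hankel moment matrix of $\mu$ is invertible. Solving Prony's linear system therefore shows that the supports and amplitudes of $\nu_d$ converge to those of the $r$-point Gaussian quadrature of $\mu$. In particular, $\hat\mu_d$ has bounded amplitudes and supports of size $O(d)$. The moment of order $2r$ of $\mu_d-\hat\mu_d$ is $(h+o(1))d^{2r}$.

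Up to $O(d^{2r+1})$, the function $\F[\mu_d-\hat\mu_d]$ is thus a polynomial of degree $2r$ whose leading coefficient has modulus $(h+o(1))d^{2r}/(2r)!$. A monic polynomial of degree $2r$ has supremum at least $2^{1-2r}$ on $[-1,1]$. With \eqref{eq:confluent}, we get
\[
\liminf_{d\to0}\frac{E_r(\mu_d)}{m_*}\ge2h\,(2r+1)\,4^{-r}\binom{2r}r\ge\frac{2r+1}{2\sqrt r}\ge\sqrt n.
\]
Since $\sigma_{num}=E_r/2$, part (i) follows.

\textbf{Step 3.} For (ii), we have $m_*=O(d^2)$. For $0<d\le1$,
\[
|\F[\mu](-1)|-|\F[\mu](1)|=2\sqrt2\sin(d/2).
\]
The Fourier transform of a single source has constant modulus, so $E_1(\mu)\ge\sqrt2\sin(d/2)$.

\textbf{Step 4.} For (iii), let $\mu$ be the uniform probability measure on $(\pm1,\pm1)$. The alternating sum of the four exponentials of $\mu_d$ is $-4\sin(ds_1)\sin(ds_2)$, so $m_*=O(d^4)$. We claim that $E_3(\mu_d)\ge cd^3$ for some $c>0$ and all small $d$.

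Otherwise, Step 1 gives measures $\nu_d$ with at most three supports whose moments of order at most $3$ converge to those of $\mu$. Put $w=(1,x_1,x_2)^\top$, and let $A_0,A_1,A_2$ be the integrals of $ww^\top$, $x_1ww^\top$, $x_2ww^\top$. For a measure with three supports and invertible $A_0$, the matrices $A_1A_0^{-1}$ and $A_2A_0^{-1}$ commute. Indeed, the three values of $w$ form a common basis of eigenvectors. In the limit, the same commutation relation would hold for $\mu$. But in the standard basis $e_0,e_1,e_2$, the measure $\mu$ has
\[
A_0=I,\qquad A_1=e_0e_1^\top+e_1e_0^\top,\qquad A_2=e_0e_2^\top+e_2e_0^\top,
\]
and $A_1A_2\ne A_2A_1$.
\end{proof}

\appendix
\section{Auxiliary lemma}\label{app}
Inequalities like the first one in part (c) below are due to Hal\'asz, K\'os, Denisov and Erd\'elyi; see \cite{Erdelyi}, where the constant is $\pi r/2$. We derive them here from the identity in part (a), which also gives the finer bounds used above.

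\begin{lem}\label{lem:aux}
Let $S\subset\R$ have $r\ge0$ points.
\begin{itemize}
\item[\textup{(a)}] $\int_0^1s\,|k_S(s)|^2ds=r/2$.
\item[\textup{(b)}] If $x\notin S$ and $g\in V_{S\cup\{x\}}$ is orthogonal to $V_S$, then $|g(0)|^2=|g(1)|^2\le(4r+2)\norm g^2$.
\item[\textup{(c)}] Every $g\in V_S$ satisfies $\max_{[0,1]}|g|\le\sqrt2\,r\norm g$. Moreover,
\[
\norm{k_S}^2\le2r^2,\qquad\max_{[0,1]}|k_S|\le2r^2,\qquad\Big(1+\int_0^1|k_S|\Big)^2\le L_r.
\]
\end{itemize}
\end{lem}

\begin{proof}
Write $k=k_S$. The map $(Jg)(s)=\overline{g(1-s)}$ is antiunitary, and $Jv_y=e^{-iy}v_y$. So $J$ preserves every space $V_S$, and $\ip g{Jk}=g(1)$ for $g\in V_S$.

(a) Let $D$ be differentiation on $V_S$, and let $\Sigma$ be the compression to $V_S$ of multiplication by $s$. Integration by parts gives $D+D^*=\ip\cdot{Jk}Jk-\ip\cdot kk$. Hence
\[
\tr\big(\Sigma(D+D^*)\big)=\int_0^1s\big(|Jk|^2-|k|^2\big)ds=\norm k^2-2\int_0^1s|k|^2ds.
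\]
In an orthonormal basis $(\phi_l)$ of $V_S$, the same trace equals
\[
2\re\tr(\Sigma D)=\sum_l\int_0^1s\,\big(|\phi_l|^2\big)'ds=\sum_l|\phi_l(1)|^2-r=\norm k^2-r.
\]
Comparing the two expressions proves (a).

(b) We may assume $\norm g=1$. The orthogonal complement of $V_S$ in $V_{S\cup\{x\}}$ is one-dimensional and is preserved by $J$. Thus $|g(1-s)|=|g(s)|$, and so $\int_0^1s|g|^2ds=1/2$. We also have $k_{S\cup\{x\}}-k_S=\overline{g(0)}\,g$. Part (a) and the triangle inequality in $L^2(s\,ds)$ give
\[
|g(0)|\le\sqrt r+\sqrt{r+1}\le\sqrt{4r+2}.
\]

(c) We may assume $r\ge1$. Adding the points of $S$ one at a time and using (b), we get $\norm k^2\le\sum_{l=0}^{r-1}(4l+2)=2r^2$. Hence $|g(0)|^2\le2r^2\norm g^2$ for every sum of $r$ exponentials with real frequencies. As in \cite{Erdelyi}, rescale this inequality to the intervals $[0,t]$ and $[t,1]$:
\[
t|g(t)|^2\le2r^2\int_0^t|g|^2,\qquad(1-t)|g(t)|^2\le2r^2\int_t^1|g|^2.
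\]
Adding the two proves the first claim, and the choice $g=k$ gives $\max_{[0,1]}|k|\le2r^2$. Finally, with $\delta=1/(4r)$,
\[
\Big(\int_0^1|k|\Big)^2\le\int_0^1(s+\delta)|k|^2ds\int_0^1\frac{ds}{s+\delta}\le r\log(4r+1).
\]
The Cauchy--Schwarz inequality gives $\big(1+\sqrt{r\log(4r+1)}\big)^2\le L_r$.
\end{proof}

\end{document}
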